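# THE STEINER TRAVELING SALESMAN PROBLEM ON MINOR-CLOSED CLASSES: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a minimum weight simple cycle through a set of terminals, with nonnegative rational edge weights. We prove a dichotomy for all classes of graphs with terminals that are closed under minors. If the class contains every planar graph with all its nodes as terminals, the problem is NP-hard. On every other class it can be solved exactly and deterministically in quasi-polynomial time, namely $n^{O(\log^2 n)}$ times a polynomial in the input length. The algorithm also allows node weights and negative weights, provided that all negative weights occur at terminals. The main step is a separator theorem for optimal tours. We use two recent results as black boxes: a structure theorem for graphs with terminals, and an algorithm for a fixed number of shortest disjoint paths.

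**Key words.** Steiner traveling salesman problem, graph minors, disjoint paths, quasi-polynomial algorithm

**AMS subject classifications.** 05C83, 05C85, 90C27

## 1. Introduction.

Let $G=(V,E)$ be a graph with edge weights and let $T\subseteq V$ be a set of *terminals*. A *Steiner tour* is a simple cycle containing $T$. The *Steiner traveling salesman problem* (StSP) asks for a Steiner tour of minimum weight. In the *$r$-traveling salesman problem* ($r$-TSP) the nodes have weights too, and only a root $r$ has to be visited. Baïou and Mahjoub [1] described the polytopes of both problems on series-parallel graphs, and deduced polynomial algorithms there. Both problems are NP-hard in general, and we ask where the hardness begins.

An instance may be easy because of its graph or because of the position of its terminals, so we consider pairs $(G,T)$. A *minor* of $(G,T)$ is obtained by deleting nodes and edges, contracting edges, and removing nodes from $T$. A contracted edge becomes a terminal if one of its ends was a terminal. The *bidimensionality* of $(G,T)$ is the largest $b$ such that the $b\times b$ grid, with all its nodes as terminals, is a minor of $(G,T)$.

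We show that, for nonnegative weights, these grids are the only source of NP-hardness in a minor-closed class, unless all of NP can be solved in quasi-polynomial time. More precisely, when the bidimensionality is bounded, the StSP can be solved in time $n^{O(\log^2 n)}$ times a polynomial in the input length. The same holds for the $r$-TSP if $T$ contains the root and accounts for the negative weights.

Bidimensionality is bounded for series-parallel graphs with any terminals, and for arbitrary graphs with boundedly many terminals. It is also bounded for graphs on a fixed surface whose terminals lie on boundedly many faces, and for pairs with no $K_4$ minor on four terminals. Our algorithm is not polynomial, so it is slower than the known ones in the special cases where those apply.

Björklund, Husfeldt, and Taslaman [3] find a shortest Steiner tour for unit weights in randomized time $2^{|T|}n^{O(1)}$. Zhao and Xiao [16] recently solved the shortest disjoint paths problem for any fixed number of pairs, which makes the StSP with nonnegative weights polynomial for fixed $|T|$. Borradaile, Nayyeri, and Zafarani [4] solve the disjoint paths problem that arises when all terminals lie on one face of a planar graph. Bentert, Cavallaro, and Wiederrecht [2] give a dichotomy for deciding whether a Steiner tour exists, and we claim nothing new for that question. Steiner trees with no $K_4$ minor on terminals are treated in [10].

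The difficulty with weights is that the parts of $G$ far from the terminals cannot be discarded. They may have large treewidth, and an unbounded number of paths of the tour may compete in them. We show that an optimal tour is nevertheless cut in a balanced way by $O(\log n)$ paths from a list of polynomial size.

Several ideas come from earlier work. Guessing a separator from the Voronoi diagram of an unknown solution is due to Marx and Pilipczuk [14]. Separators made of paths of a spanning tree are taken from [5], [6]. Optimal disjoint paths are analyzed through distances and short connections between them in [12], [16]. The rerouting of three parallel paths in Lemma 8 has an unweighted planar counterpart in [7].

Section 2 states the main theorem and the separator theorem, and establishes the local properties of an optimal tour. Section 3 proves the separator theorem. Section 4 gives the algorithm and the dichotomy. We end this section with notation and the results we use.

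Graphs are finite, simple, and undirected, and $n=|V|$. A *linkage* is a set of node-disjoint paths, where a path may be a single node.

**THEOREM 1** (Zhao and Xiao [16]). *For fixed $q$ and nonnegative rational edge lengths, a shortest linkage joining $q$ prescribed pairs of nodes can be found in deterministic polynomial time.*

Consider a tree decomposition with bags $\beta(t)$, and an edge $tt'$ of its tree. The nodes outside $\beta(t)$ that occur in bags on the side of $t'$ form a *branch* at $t$. Its *attachment* is $\beta(t)\cap\beta(t')$. The *torso* at $t$ arises from $G[\beta(t)]$ by turning each attachment into a clique.

A graph $H$ is *$f$-almost embedded* if it has an *apex set* $X$ with $|X|\le f$ and $H-X=H_0\cup H_1\cup\dots\cup H_h$, where $h\le f$ and the following hold.

- $H_0$ is drawn without crossings on a surface of Euler genus at most $f$.
- The *vortices* $H_1,\dots,H_h$ are pairwise disjoint.
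- Each vortex meets $H_0$ in nodes $u_1,\dots,u_p$ lying in this order on the boundary of a disc. These discs are disjoint, and their interiors avoid the drawing.
- Each vortex has a path decomposition $B_1,\dots,B_p$ with $u_j\in B_j$ and $|B_j|\le f$.

Such a graph excludes a fixed clique as a minor [11]. Hence there is an integer $c=c(f)$ such that each of its minors has at most $c$ times as many edges as nodes [13].

**THEOREM 2** (Gorsky, Protopapas, and Wiederrecht [9]; see also [15]). *For every $b$ there is an $f$ with the following property. Every $(G,T)$ of bidimensionality at most $b$ has a tree decomposition, with attachments of size at most $f$, in which each $t$ satisfies one of the following.*

(a) *$t$ is a leaf, and all terminals in $\beta(t)$ belong to the bag of its neighbor.*

(b) *The torso at $t$ is $f$-almost embedded. Its apex set and vortices together contain $T\cap\beta(t)$ and the attachment of every branch at $t$ that contains a terminal.*

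Only the existence of this decomposition is needed. Constants in $O(\cdot)$ depend on $b$ alone.

## 2. Optimal tours and their exits.

Our main result covers both problems.

**THEOREM 3.** *Fix $b$. Let $(G,T)$ have bidimensionality at most $b$, and let $\emptyset\ne T_0\subseteq T$. Let $w$ be rational edge weights such that every negative edge has an end in $T$. Then a minimum weight simple cycle containing $T_0$ can be found, or shown not to exist, deterministically in time $n^{O(\log^2n)}$ times a polynomial in the input length.*

Scale $w$ to be integral, number the edges $e_1,e_2,\dots$, and define the *length*
$$\ell(e_i)=\max\{w(e_i),0\}+2^{-i}.$$
Lengths are positive, and different edge sets have different lengths. Suppose that some cycle contains $T_0$, and let $C$ be the one that is optimal for the weights $w(e_i)+2^{-i}$. It is also optimal for $w$. These weights are at most $\ell$, and they agree with $\ell$ on edges that do not meet $T$. Hence
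$$\text{no cycle containing all edges of }C\text{ that meet }T\text{ is shorter than }C.\tag{1}$$

Let $q=\max\{f,4\}$. Call a path *elementary* if it has at most one edge, or if it is a subpath of a shortest linkage for at most $q$ pairs in some graph $G-X$ with $|X|\le q$. Subpaths of elementary paths are elementary. By Theorem 1, all elementary paths can be listed in polynomial time.

**THEOREM 4.** *There is a number $m=O(\log n)$ such that, for every $U\subseteq V(C)$, some $W\subseteq V$ satisfies the following.*

(i) *$W$ is the union of the node sets of at most $m$ elementary paths.*

(ii) *$W\cap V(C)$ is the union of the node sets of at most $m$ elementary subpaths of $C$.*

(iii) *Every component of $G-W$ contains at most $|U|/2$ nodes of $U$.*

The proof is in section 3. The rest of this section uses only (1).

Fix $X\subseteq V$ with $|X|\le q$. Let $G'$ be the union of the components of $G-X$ that meet $C$. The *descent* of a node $y$ of $G'$ is the shortest path in $G'$ from $y$ to $V(C)\setminus X$, and $\varphi(y)$ is its length. Descents are elementary.

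For $v\in V(C)\setminus X$, the *cell* $Z(v)$ consists of the nodes whose descent ends at $v$. These descents form a spanning tree of the cell. For a subgraph $S$ of $C-X$, let $Z(S)$ be the union of the cells of its nodes.

Two nodes of $C-X$ are *neighbors* if an edge of $G$ joins their cells. Two disjoint subpaths are neighbors if they contain neighboring nodes. A *step* joins two neighboring nodes, or the two ends of an elementary subpath of $C-X$. Distances between nodes of $C-X$ are counted in steps.

The components of $C-(T\cup X)$ are paths, which we call *stretches*. A subpath of a stretch is *hard* if it is not a concatenation of at most three elementary paths.

A *block* $S$ consists of one directed subpath of a stretch, or of two subpaths of different stretches directed in opposite senses around $C$. These paths are its *strands*. Their first nodes are its *sources* and their last nodes its *sinks*. A strand may be a single node.

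The digraph $D(S)$ has nodes $v^-,v^+$ for $v\in Z(S)$, and the following arcs:

- $u^+\to v^-$ and $v^+\to u^-$, of length $\ell(uv)$, for each edge $uv$ of $G[Z(S)]$;
- $v^-\to v^+$, of length $0$, for $v\notin V(S)$;
- $v^+\to v^-$, of length $0$, for $v\in V(S)$;
- $v^-\to u^+$, of length $-\ell(uv)$, whenever $v$ follows $u$ on a strand.

This is the residual network of $S$, regarded as a flow with unit node capacities. For a node $v$ of $C-X$ outside $S$, define $D(S,v)$ by the same rules on $Z(S)\cup Z(v)$, but with no arc between $v^-$ and $v^+$.

We call $v$ an *exit* of $S$ if it is a neighbor of $S$ and $D(S,v)$ has walks of negative length

- from $b^+$ to $v^-$, for every sink $b$, and
- from $v^+$ to $a^-$, for every source $a$.

**LEMMA 5.** *Neither $D(S)$ nor $D(S,v)$ has a negative cycle. If $v$ is an exit, then for every sink $b$ the graph $G[Z(S)\cup Z(v)]$ contains a linkage, shorter than $S$, from the sources to the sinks with $b$ replaced by $v$. The same holds with sources and sinks exchanged.*

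*Proof.* Augmenting along a negative cycle gives a linkage from the sources to the sinks that is shorter than $S$ and avoids the rest of $C$. If there are two strands, the rest of $C$ consists of a path joining the two sources and a path joining the two sinks. So the new linkage completes to a single cycle, whichever way it pairs the ends. This contradicts (1).

The walks defining an exit may therefore be taken to be paths. Augmenting along them gives the remaining assertions. □

In Lemmas 6 and 8, $A$ and $B$ are different stretches, directed in opposite senses around $C$. Subpaths inherit these directions, and $a_I,b_I$ denote the first and last nodes of a subpath $I$.

**LEMMA 6.** (i) *An exit of a block lies on no stretch containing a strand of that block.*

(ii) *Let $I,I'$ be disjoint subpaths of $A$, in this order, with exits $v,v'$ on $B$. Then $v=v'$ or $v$ precedes $v'$.*

(iii) *If moreover a subpath $J$ of $B$ lies strictly between $v$ and $v'$ and has an exit $u$ on $A$, then $u$ lies on $A[a_I,b_{I'}]$.*

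*Proof.* Let $\widehat S$ be the block formed by the whole stretch or the two whole stretches concerned. By Lemma 5 there is a potential $\pi$ on $D(\widehat S)$ that increases along each arc by at most the length of the arc. Along a strand $u_1,u_2,\dots$ of $\widehat S$ we have
$$\pi(u_1^-)\le\pi(u_1^+)\le\pi(u_2^-)\le\cdots.$$
Suppose that a block $S$ inside $\widehat S$ has an exit $v$ in $\widehat S$. Then $D(S,v)\subseteq D(\widehat S)$, so
$$\pi(v^-)<\pi(b^+)\quad\text{and}\quad\pi(a^-)<\pi(v^+)$$
for every sink $b$ and source $a$ of $S$. This proves (i).

For (ii), note that $\pi(v^-)<\pi(b_I^+)\le\pi(a_{I'}^-)<\pi(v'^+)$.

For (iii), if $u$ precedes $a_I$, then
$$\pi(u^+)\le\pi(a_I^-)<\pi(v^+)\le\pi(a_J^-)<\pi(u^+),$$
which is impossible. The case where $u$ follows $b_{I'}$ is symmetric. □

Let $I$ be a subpath of a strand of $S$. We say that $S$ is *centered* at $I$ if, for every node $u$ of $I$, source $a$, and sink $b$, the digraph $D(S)$ has walks of nonpositive length from $u^+$ to $a^-$ and from $b^+$ to $u^-$. A block with one strand is centered at that strand.

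**LEMMA 7.** *A block centered at a hard path has an exit.*

*Proof.* Suppose that $S$ is centered at $I$ and has no exit. We show that $I$ is not hard. For a node $\nu$ of $D(S)$, put
$$\lambda(\nu)=-\max_a\operatorname{dist}(\nu,a^-),\qquad \rho(\nu)=-\max_b\operatorname{dist}(b^+,\nu).$$
Here $a$ ranges over the sources and $b$ over the sinks, and the value $-\infty$ is allowed. An arc $\nu\to\nu'$ of length $\alpha$ gives
$$\lambda(\nu')\le\lambda(\nu)+\alpha,\qquad \rho(\nu)\le\rho(\nu')+\alpha.$$
Thus $\lambda$ is nondecreasing and $\rho$ is nonincreasing along the sequence $u_1^-,u_1^+,u_2^-,\dots$ of a strand. If $v$ follows $u$ on a strand, then
$$\lambda(v^-)=\lambda(u^+)+\ell(uv),\qquad \rho(u^+)=\rho(v^-)+\ell(uv).\tag{2}$$

For $v\in Z(S)$, set
$$g(v)=\min\{\lambda(v^-),\rho(v^+)\},\qquad h(v)=\min\{\lambda(v^+),\rho(v^-)\}.$$
Then $g\le h$, with equality outside $S$. Also $g(v)\le h(u)+\ell(uv)$ for every edge $uv$ of $G[Z(S)]$, in either direction.

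Consider an edge $zy$ of $G'$ with $z\in Z(S)$ and $y\notin Z(S)$. We claim that
$$g(z)\le\ell(zy)+\varphi(y).\tag{3}$$
Let $v$ be the end of the descent of $y$. Following this descent, the edge $zy$, and shortest paths in $D(S)$ gives walks from $v^+$ to every $a^-$ and from every $b^+$ to $v^-$. Each has length at most $\varphi(y)+\ell(zy)-g(z)$. If (3) failed, $v$ would be an exit.

Put $\bar g=\max\{g,\varphi\}$ and $\bar h=\max\{h,\varphi\}$ on $Z(S)$, and $\bar g=\bar h=\varphi$ on the rest of $G'$. By (3) and the triangle inequality for $\varphi$,
$$\bar g(v)-\bar h(u)\le\ell(uv)$$
for every edge $uv$ of $G'$, in either direction. Summing, every path $Q$ in $G'$ from $s$ to $t$ satisfies
$$\ell(Q)\ge\bar h(t)-\bar g(s)-\sum_{v\in V(Q)}\bigl(\bar h(v)-\bar g(v)\bigr).\tag{4}$$

On each strand, the nodes with $h\ge0$ form a subpath $P$, possibly empty. The nodes $v$ of $P$ with $\lambda(v^-)\le\rho(v^+)$ form an initial subpath $P_1$. Let $P_2$ be the subpath formed by the remaining nodes of $P$. If $v$ follows $u$, monotonicity gives
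$$\bar g(v)=\lambda(v^-),\quad \bar h(u)=\lambda(u^+)\quad\text{on }P_1,$$
$$\bar g(u)=\rho(u^+),\quad \bar h(v)=\rho(v^-)\quad\text{on }P_2.$$
By (2), equality holds in (4) for $P_1$ directed forward and for $P_2$ directed backward.

We obtain a linkage of at most four paths, which contains every node with $\bar g<\bar h$. Summing (4) over the paths of any other linkage with the same ends shows that ours is shortest in $G-X$. So its paths are elementary. Since $S$ is centered at $I$, the path $I$ lies in one of the paths $P$. It therefore consists of at most two elementary paths and one edge. □

A *rung* is a pair $(I,v)$, where $I$ is a subpath of $A$ and $v$ is an exit of $I$ on $B$. Let $(I,v)$ and $(I',v')$ be rungs, with $I$ before $I'$ and $v$ before $v'$. A block lies *between* them if each of its strands lies strictly between $I$ and $I'$ on $A$, or strictly between $v$ and $v'$ on $B$.

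**LEMMA 8.** *Let $(I_j,v_j)$, $j=1,2,3$, be disjoint rungs in this order. For $j=1,2$, let $S_j$ be a block between rungs $j$ and $j+1$, with an exit $x_j$. Then $x_1$ and $x_2$ cannot be distinct nodes of one stretch other than $A$ and $B$.*

*Proof.* Suppose they are. The rest of $C$ consists of a path $Q$ joining the sources of $A$ and $B$, and a path $P$ joining their sinks. Reversing both directions if necessary, assume that $x_1,x_2\in V(P)$. We replace $A$ and $B$ in four stages, using Lemma 5.

1. Follow $A$ and $B$ from their sources. At $S_1$, use a shorter linkage that sends one of the two paths to $x_1$. The other path continues along $A$ or $B$.
2. The block $S_2$ has a shorter linkage with a path from one of its sources to $x_2$. If the continuing path is not on the stretch of that source, switch it at the second rung. This uses a path from $a_{I_2}$ to $v_2$, or from $v_2$ to $b_{I_2}$, that is shorter than $I_2$.
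3. At $S_2$, follow the path to $x_2$.
4. Join the sinks of $A$ and $B$ to each other. Go back along $A$ to $b_{I_3}$, then to $v_3$ by a path shorter than $I_3$, then forward along $B$.

The replacements lie in disjoint sets of cells. Stages 1–3, together with $Q$, give an $x_1$–$x_2$ path. Delete from $P$ the edges and inner nodes of its subpath between $x_1$ and $x_2$. What remains of $P$, together with stage 4, is a second $x_1$–$x_2$ path, internally disjoint from the first.

The resulting cycle is shorter than $C$ and keeps all edges of $C$ that meet $T$. This contradicts (1). □

The next lemma is the key local fact: a subpath whose ends are many steps apart must have a complicated neighborhood.

**LEMMA 9.** *Let $V(C)\setminus X$ be partitioned into parts, each a single terminal or a subpath of a stretch. Let $d\ge1$, and let $I$ be a part whose ends are at least*
$$\Lambda(d)=60\bigl(d(4d+3)+1\bigr)$$
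*steps apart. Then the neighbors of $I$ outside $I$ cannot be covered by $d$ subpaths of parts, each of which is a single node or neighbors at most $d$ other parts.*

*Proof.* Given a directed subpath of a stretch, remove its shortest hard initial subpath, and repeat this up to three times. Each removed path is a concatenation of four elementary paths. If three paths are obtained, call them the *first triple*. All their nodes are then within 14 steps of the start. Otherwise the entire given path is within 14 steps of its start.

Suppose that a cover as in the statement exists. Let $A$ be the stretch containing $I$, and put $N=d(4d+3)$. For $1\le j\le N+1$, let $p_j$ be the first node of $I$ at distance $60j$ from $a_I$. For $j\le N$, the path $I[p_j,p_{j+1}]$ has a first triple $I_j^1,I_j^2,I_j^3$, which ends before $p_{j+1}$.

Say that a node is *near $j$* if it is within 25 steps of $p_j$. No node is near two indices.

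By Lemmas 7 and 6(i), $I_j^1$ has an exit $v_j$ outside $A$, and $v_j$ is near $j$. So the $v_j$ are distinct, and $4d+3$ of them lie on one path $\Sigma$ of the cover. This path is not a single node. Hence it lies on a stretch $B\ne A$ and neighbors at most $d$ other parts. Direct $B$ oppositely to $A$, and keep only these $4d+3$ indices. By Lemma 6(ii), the rungs $(I_j^1,v_j)$ occur in order.

*Claim.* Let $j'<j<j''$ be kept indices. Between rungs $j'$ and $j''$ there is a block contained in $I\cup\Sigma$ with an exit that is near $j$ and lies outside $A\cup B$.

*Proof of the claim.* Write $I^i=I^i_j$ and $v^1=v_j$, and let $H=A[a_{I^1},b_{I^3}]$. Take an exit $v^3$ of $I^3$. If it is not on $B$, the block $I^3$ proves the claim. Otherwise Lemma 6(ii), and the fact that $v^3$ is near $j$, show that $v^1,v^3$ lie in this order strictly between $v_{j'}$ and $v_{j''}$. Possibly $v^1=v^3$.

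*Case 1. The subpath of $B$ strictly between $v^1$ and $v^3$ has no first triple.* Let $S$ have strands $H$ and $B[v^1,v^3]$. All its nodes are within 22 steps of $p_j$.

We check that $S$ is centered at $I^2$. Let $u$ be a node of $I^2$. Walking backward along $H$ has nonpositive length. It leads from $u^+$ to the source of $H$, and from the sink of $H$ to $u^-$. To reach $(v^1)^-$ from $u^+$, walk back to $b_{I^1}^+$ and use the negative walk given by the exit $v^1$. To reach $u^-$ from $(v^3)^+$, use the negative walk to $a_{I^3}^-$ and then walk back.

By Lemma 7, $S$ has an exit. It is near $j$, and by Lemma 6(i) it lies outside $A\cup B$.

*Case 2. That subpath has a first triple $J^1,J^2,J^3$.* Its nodes are within 22 steps of $p_j$. Take exits $u^1,u^3$ of $J^1,J^3$. If one of them is not on $A$, we are done.

Otherwise, by Lemma 6(ii) and (iii), they lie in this order on $H$. Consider the block with strands $A[u^1,u^3]$ and $B[a_{J^1},b_{J^3}]$. It is centered at $J^2$, by the argument of Case 1 with $A$ and $B$ exchanged. Its exit has the required properties. This proves the claim.

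Apply the claim to the second, fourth, …, $(4d+2)$nd kept index, each with its two adjacent kept indices. We obtain $2d+1$ distinct exits outside $A\cup B$. Each is a neighbor of $I$ or of $\Sigma$, so they lie in at most $2d$ parts. Two of them share a part, and hence a stretch. There are rungs before, between, and after their two blocks, contrary to Lemma 8. □

## 3. Proof of Theorem 4.

Take the decomposition of Theorem 2.

**LEMMA 10.** *If a branch $K$ contains no terminal, then $C[K]$ consists of at most $f$ paths, all elementary.*

*Proof.* The cycle $C$ contains a terminal, so it is not inside $K$. Each component of $C[K]$ is joined by two edges of $C$ to the attachment $Y_K$ of $K$, and there are at most $2f$ such edges. A linkage with the same ends in $G-Y_K$ stays inside $K$. By (1), it cannot be shorter than $C[K]$. □

Choose $t$ such that every branch at $t$ contains at most $|U|/2$ nodes of $U$. To find it, start anywhere in the tree and move toward a branch containing more than half of $U$. No move is ever reversed, so the process stops.

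Suppose first that $t$ satisfies (a), with neighbor $t'$. Then $K=\beta(t)\setminus\beta(t')$ is a branch at $t'$ without terminals. Let $W$ consist of its attachment and $V(C)\cap K$. By Lemma 10, this set has the required properties.

So assume that $t$ satisfies (b). Write $\beta=\beta(t)$, and use its apex set as the set $X$ of section 2. From now on, branches are branches at $t$.

Let $O$ be the set of nodes outside $X$ that are joined to $X$ by an edge of $C$. Then $|O|\le2f$. Call a branch *marked* if it meets $T\cup O$. Let $Y\subseteq\beta\setminus X$ consist of

- the vortex nodes,
- the nodes of $O\cap\beta$, and
- the nodes outside $X$ in the attachments of marked branches.

By (b), at most $2f^2$ nodes of $Y$ are not vortex nodes. Let $Y^+$ be the union of $Y$ and the marked branches. An *anchor* is a node of $C-X$ whose cell meets $Y^+$. All terminals of $C-X$ and all nodes of $O$ are anchors.

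**LEMMA 11.** *Every node of $C-X$ is within $O(\log n)$ steps of an anchor.*

*Proof.* Put $M=\max\{4c,f+1\}$, $d=\max\{24c,M\}$, and $\Lambda=\Lambda(d)$. Cut each stretch by repeatedly removing the shortest initial subpath whose ends are $\Lambda$ steps apart. Call the removed paths *full*. The *parts* are the full paths, the nonempty remainders, and the terminals of $C-X$. Any two nodes of a part are at most $2\Lambda$ steps apart.

Call a part *deep* if it is full and contains no anchor. The last node of a stretch is in $O$ or is next to a terminal of $C-X$. Hence every node of a part that is not deep is within $2\Lambda+1$ steps of an anchor.

A deep part meets $\beta$. Otherwise it would lie in an unmarked branch, and by Lemma 10 its ends would be one step apart.

For a set $\mathcal S$ of parts, let $N[\mathcal S]$ consist of these parts and the parts neighboring them. Put $N^2[\mathcal S]=N[N[\mathcal S]]$.

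*Claim.* If $\mathcal S\ne\emptyset$ and all parts in $N^2[\mathcal S]$ are deep, then $|N^2[\mathcal S]|>2|\mathcal S|$.

*Proof of the claim.* Let $p=|N^2[\mathcal S]|$, and suppose that $p\le2|\mathcal S|$. From each part in $N[\mathcal S]$, repeatedly remove the shortest initial subpath that neighbors at least $M$ other parts. Append the remainder to the last subpath removed. Call the resulting paths *heavy segments*, and let $h$ be their number. Each part of $N^2[\mathcal S]$ that yields no heavy segment is taken whole as one *segment*. There are at most $h+p$ segments in all.

For each segment $\Sigma$, the set $Z(\Sigma)$ is connected, and we check that it meets $\beta$. This is known for whole parts. If $\Sigma$ is heavy and $Z(\Sigma)$ avoids $\beta$, then $Z(\Sigma)$ lies in one branch. For each neighboring part $I$, the set $Z(I)$ is connected and meets $\beta$, so it meets the attachment of that branch. These sets are disjoint, giving $M\le f$, a contradiction.

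The intersections of the sets $Z(\Sigma)$ with $\beta$ are connected in the torso. Neighboring segments give adjacent sets there, because attachments are cliques. Thus the graph of neighboring segments is a minor of the torso, and it has at most $c(h+p)$ edges.

Heavy segments have degree at least $M\ge4c$ in this graph. So $2ch\le c(h+p)$, that is, $h\le p$. The graph therefore has at most $2cp\le4c|\mathcal S|$ edges. Consequently some $I\in\mathcal S$ neighbors at most $8c$ segments outside $I$.

Each of these segments lies in a part of $N[\mathcal S]$. By construction, it splits into at most three subpaths, each a single node or a path neighboring fewer than $M$ other parts. This contradicts Lemma 9 and proves the claim.

Start with any one part and apply $N^2$ repeatedly. As long as only deep parts appear, their number more than doubles each time. There are at most $n$ parts, so a part that is not deep appears within $\log_2n+1$ applications. Each application accounts for $O(\Lambda)$ steps, and the lemma follows. □

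In a rooted forest, a *root path* joins a node to the root of its tree.

**LEMMA 12.** *The graph $G'$ has a spanning forest $F$, with roots in $Y^+$, in which every root path is a concatenation of $O(\log n)$ elementary paths. Each of these is a subpath of $C$ or meets $C$ at most in its ends.*

*Proof.* Let $\sigma(v)$ be the number of steps from $v$ to the nearest anchor, and fix an orientation of $C$. We give each node $v$ of $C-X$ that is not an anchor a parent.

If $v$ has a neighbor with smaller $\sigma$, take such a neighbor. Otherwise some elementary subpath of $C-X$ leads from $v$ to a node with smaller $\sigma$. Choose it in the forward direction if possible, and let the parent be its second node.

All nodes of this subpath have $\sigma\le\sigma(v)$. Following parents from $v$, we stay on the subpath until $\sigma$ drops, or until we reach a node with a neighbor of smaller $\sigma$. In the forward direction this is immediate. In the backward direction, a forward choice at an intermediate node would pass through $v$, and so would give a forward choice at $v$. Thus $\sigma$ drops after at most one elementary subpath of $C$ and one move to a neighbor.

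Let $F$ consist of all descents, together with one edge from $Z(v)$ to the cell of the parent of $v$, for each $v$ that is not an anchor. Use the edge of $C$ whenever $v$ and its parent are consecutive on $C$. Each tree of $F$ contains the cell of exactly one anchor. Root the tree at a node of $Y^+$ in that cell.

A root path crosses each cell along at most two subpaths of descents. If it enters and leaves a cell by edges of $C$, it uses only the node of $C$ in that cell. The result now follows from Lemma 11. □

Let $V_0$ consist of the vortex nodes and $\beta\cap V(G')$. For $v\in V_0\setminus Y$, follow the root path of $v$ in $F$ to the next node of $\beta$, and make that node the parent of $v$. It exists because a path in $G'$ from $\beta$ cannot enter a marked branch without meeting $Y$. It is adjacent to $v$ in the torso.

This defines a spanning forest $F_0$ of the torso restricted to $V_0$, with root set $Y\cap V_0$. Each root path of $F_0$ is a single node, or has all its nodes on a root path of $F$.

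The next lemma is the standard argument of [5], [6], applied to this forest.

**LEMMA 13.** *The torso restricted to $V_0$ has a tree decomposition in which every bag is covered by $O(1)$ root paths of $F_0$.*

*Proof.* Every edge of $F_0$ has an end outside the vortices, so it belongs to the embedded graph $H_0$. Restrict $H_0$ to $V_0$. In each vortex disc, join consecutive boundary nodes, and add a hub adjacent to all boundary nodes. Add one further node $z$, adjacent to the hubs and to the at most $2f^2$ roots outside the vortices. The new graph has Euler genus $g=O(1)$. The edges of $F_0$ in it, together with the edges at the hubs and at $z$, form a spanning tree, which we root at $z$.

A graph of Euler genus $g$ with a rooted spanning tree has a tree decomposition whose bags are unions of at most $2g+3$ root paths [5], [6]. To obtain it, triangulate, and take a spanning tree of the dual that crosses no edge of the given tree. Exactly $g$ edges are left over. The bag of a face consists of the root paths of its three corners and of the ends of these $g$ edges.

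Each root path contains at most one boundary node $u_j$. In every bag, delete $z$ and the hubs, and replace each $u_j$ by its vortex bag $B_j$. The boundary nodes whose vortex bags contain a given node are consecutive, and hence induce a connected subgraph. So the result is a tree decomposition. Vortex nodes are roots of $F_0$, which gives the stated bound. □

We now finish the proof of Theorem 4. For each branch $K$, the nodes of its attachment in $V_0$ form a clique of the torso, and so lie in some bag of Lemma 13. Next to that bag add a leaf bag consisting of this clique and $K\cap V(G')$. The enlarged decomposition covers $G'$.

Start at an old bag and move toward a side containing more than half of $U$. By the choice of $t$, we never enter a new leaf. We therefore stop at an old bag whose removal from $G'$ leaves at most $|U|/2$ nodes of $U$ in each component.

This bag is covered by $O(1)$ single nodes and root paths of $F$. Let $W$ consist of $X$, these single nodes, and the nodes of these paths. Then (iii) holds, and Lemma 12 gives (i) and (ii). ∎

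## 4. The algorithm and the dichotomy.

*Proof of Theorem 3.* List the elementary paths. Let $m$ be as in Theorem 4, and put $L=\lfloor\log_2n\rfloor+1$. Call a union of the node sets of at most $m$ elementary paths a *fence*. There are $n^{O(\log n)}$ fences.

A *subproblem of level $i$*, for $1\le i\le L$, consists of

- a union $W_0$ of $i$ fences,
- a component $D$ of $G-W_0$, and
- a nonempty list of at most $mL$ pairs of nodes of $D$.

A *solution* is a linkage in $D$ that joins these pairs and contains $T_0\cap V(D)$. The only subproblem of level $0$ is the original problem, with $W_0=\emptyset$ and $D=G$. Its solutions are the cycles containing $T_0$. There are $n^{O(\log^2n)}$ subproblems.

We store at most one solution per subproblem, working from level $L$ down to level $0$. Nothing is stored at level $L$. For a subproblem of level $i<L$, try every choice of

- a fence $W$;
- lists of pairs, at most $mL$ pairs in total, for some of the components of $D-W$;
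- at most $m$ elementary paths and at most $2m$ further edges.

The lists define subproblems of level $i+1$, with $W_0$ replaced by $W_0\cup W$. Form the union of their stored solutions, the chosen edges and edges of chosen paths that lie in $D$, and the nodes of the prescribed pairs. Among the unions that are solutions, store one of minimum weight $w$. There are $n^{O(\log^2n)}$ choices, so the running time is as claimed.

Every stored object is a solution. It remains to show that one of weight at most $w(C)$ is stored at level $0$.

Define the *true* subproblems recursively. The original problem is true. Given a true subproblem, take the fence $W$ supplied by Theorem 4 for $U=V(C)\cap V(D)$. Each component $D'$ of $D-W$ that meets $C$ gives a true subproblem, whose pairs are the ends of the paths of $C[V(D')]$.

The first fence meets $C$, by (iii). By (ii), deleting $i$ of these fences leaves at most $im$ paths of $C$, so the lists are short enough. By (iii), a true subproblem of level $i$ contains at most $n/2^i$ nodes of $C$. Hence there is none at level $L$.

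We show by downward induction that each true subproblem stores a solution of weight at most $w(C[V(D)])$. By (ii), the edges of $C$ that meet $W$ consist of the edges of at most $m$ elementary paths and at most $2m$ further edges. Choose these, together with $W$ and the true lists.

The resulting union is obtained from $C[V(D)]$ by replacing each linkage $C[V(D')]$ with a stored one. The stored linkage lies in the same component $D'$, joins the same pairs, contains its required nodes, and is no heavier. So the union is a solution of no greater weight. This completes the induction. If nothing is stored at level $0$, no cycle contains $T_0$. ∎

**COROLLARY 14.** *Let $\mathcal G$ be a class of pairs $(G,T)$ closed under minors, and consider the StSP on $\mathcal G$ with nonnegative rational weights.*

(i) *If $\mathcal G$ contains $(G,V(G))$ for every planar graph $G$, the problem is NP-hard.*

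(ii) *Otherwise it can be solved in deterministic time $n^{O(\log^2n)}$ times a polynomial in the input length, with constants depending on $\mathcal G$.*

*In particular, unless every problem in NP has a quasi-polynomial algorithm, the problem is NP-hard on $\mathcal G$ exactly in case* (i).

*Proof.* In case (i) the problem contains the planar Hamiltonian cycle problem, which is NP-complete [8].

Every planar graph is a minor of a grid. So in case (ii) the bidimensionality is bounded on $\mathcal G$, and Theorem 3 applies with $T_0=T$. If $T=\emptyset$, try each node as the only terminal. □

**COROLLARY 15.** *Consider the $r$-TSP with rational node and edge weights of any sign. Let $T$ contain $r$, every negative node, and an end of every negative edge. If $(G,T)$ has bounded bidimensionality, the problem can be solved within the time bound of Theorem 3.*

*Proof.* Add half the weight of each node to every incident edge. This preserves the weight of each cycle, and every edge that is now negative meets $T$. Apply Theorem 3 with $T_0=\{r\}$, and compare the result with the trivial tour consisting of $r$ alone. □

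## 5. Concluding remarks.

Assuming that NP has no quasi-polynomial algorithms, we have determined the minor-closed classes on which the StSP with nonnegative weights is NP-hard. Series-parallel graphs and instances with few terminals lie on the other side of this boundary for the same reason: neither contains a large grid of terminals as a minor.

We have not obtained polynomial time in Corollary 14(ii). One logarithm in the exponent comes from the depth of the recursion. The other comes from Lemma 11, which allows the tour to pass $O(\log n)$ steps away from every anchor. Whether both can be removed is open.

Our method also gives no linear description of the associated polyhedra. It would be interesting to know how far the descriptions of [1] can be extended within the classes of Corollary 14(ii).
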